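# Balanced Price Adjustment for Finding Market Equilibria at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** In the excessive revenue model of Nesterov and Shikhman, equilibrium prices minimize a nonsmooth convex potential. Their price adjustments bring the current prices, together with the plain historical averages of production and consumption, to equilibrium at the rate $O(1/\sqrt t)$. We show that this rate can be nearly squared if the constants may depend on the size of the market. At every productive market, a regulator who observes only the excess supply can keep the potential at the current price within $O(1/t)$ of its minimum, while the shortage and the welfare gap of the plain averages are $O(\log^2 t/t)$. The constants are polynomial in the number of goods. Under trade or auction, agents who follow a common protocol and observe only their own transactions attain $O(\log t/t)$ and $O(\log^3 t/t)$, provided that no equilibrium has zero consumption. The methods are deterministic and need neither smoothness nor a time horizon. With 0–1 participation in each period, no adjustment can guarantee $o(1/t)$ for the averages.

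**Keywords** Principle of least revenue • Price adjustment • Historical averages • Nonsmooth convex optimization • Shallow cuts • Decentralization of prices

## 1 Introduction

Friedrich Hayek [6] wrote in 1945: "We must look at the price system as such a mechanism for communicating information if we want to understand its real function." At an ongoing market this information has a cost. The only way to learn the reaction to a price is to post it, and the resulting production and demand then enter the history of the market. A good price adjustment therefore has two duties. Every posted price should be close to equilibrium, and the market should clear on average over all periods, including those spent on learning.

Nesterov and Shikhman [13] met both requirements in their excessive revenue model. By their Principle of Least Revenue, equilibrium prices minimize a convex function $\mathscr E$ whose subgradients are the excess supplies. They minimize $\mathscr E$ by the quasi-monotone subgradient method [12], with prices set by a regulator, by the producers (trade), or by the consumers (auction). Their main convergence results [13, Theorems 9, 13 and 17] give the rate $O(1/\sqrt t)$ both for the *price residual* $\mathscr E(p[t])-\min\mathscr E$ and for the *flow residual*, which is the shortage plus the welfare gap of the unweighted historical averages. The same approach is developed in [14, 15]. This rate is optimal if the constants must not depend on the number $n$ of goods, cf. [11]. A given market, however, has a fixed number of goods and may operate for a very long time.

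Faster rates for time averages are known under additional structure. The rate $O(1/t)$ holds for strongly convex programs [18], and for locally polyhedral dual functions with a unique multiplier [17]. For one good and strongly convex costs, even the total unmet demand can be kept bounded [7]. Discrete choice demand and quantity adjustment costs lead to a smooth potential [9]. For general convex programs, $O(1/t)$ is obtained in [19] by adding proximal terms to the agents' problems, so that the agents no longer respond to prices alone.

Without such structure one may turn to cutting planes. They find equilibrium prices in a logarithmic number of queries [16], and accuracy certificates recover an allocation as a specially weighted average of the responses [4, 10]. However, the queried prices may be bad, and the weighted average is not the flow which took place. Recently, Cai et al. [3] obtained a method whose total suboptimality stays bounded over an infinite run. A bound of this type gives neither a rate for each single price nor an estimate of the accumulated excess demand.

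In this paper we keep the model, the responses of the agents and the residuals of [13], and prove the following rates.

| Design | Market | Price residual | Flow residual |
|---|---|---|---|
| all three, [13] | productive | $O(1/\sqrt t)$ | $O(1/\sqrt t)$ |
| regulation, Theorem 2 | productive | $O(1/t)$ | $O(\log^2t/t)$ |
| trade, auction, Theorems 3, 4 | productive and active | $O(\log t/t)$ | $O(\log^3t/t)$ |

A market is *active* if none of its equilibria has zero consumption. This assumption can be dropped if the price setters see the market price. Our constants depend on $n$, and under trade or auction also on the number of price setters and on the gains from trade. Proposition 1 shows that a dependence on $n$ is unavoidable, and that the flow rates are optimal up to the logarithms.

The method rests on the following observation:

> A price experiment can either be offset by repeating $O(n^2)$ earlier prices, or it shrinks a localization ellipsoid by a fixed factor.

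The second alternative can occur only $O(n^2\log t)$ times up to period $t$. Hence we can afford to move prices in very small steps, which keeps all of them close to equilibrium, and still offset almost every step.

Several tools are borrowed. Shallow cuts belong to the theory of the ellipsoid method [1, 5]. Finding a good point without function values follows Nemirovski, Onn and Rothblum [10]. Our Lemma 2 is a deterministic counterpart of the fact, used in [8], that the gradient of a convex function is almost constant near a random point. Passing bits by undercutting is similar to passing them by collisions in multiplayer bandits [2]. The new ingredient is the alternative displayed above (Lemmas 4 and 5), and its use to offset both the search and the communication.

The paper is organized as follows. Section 2 recalls the model and gives the lower bounds. Section 3 presents the balanced method for a general convex function. Section 4 applies it to regulation, trade and auction. The lemmas of Sect. 3 are proved in the Appendix.

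**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. Inequalities between vectors and the positive part $x_+$ are taken coordinatewise. A vector $g$ is a *$\tau$-subgradient* of $f$ at $x$ if $f(u)\ge f(x)+\langle g,u-x\rangle-\tau$ for all $u\in\mathbb R^n$. If $f$ is $L$-Lipschitz, this implies $\|g\|\le L$. Time is counted in market periods, and arithmetic is exact.

## 2 Excessive Revenue Model

### 2.1 Producers and Consumers

We recall the model of [13, Sect. 2]. Producer $k=1,\dots,K$ has a production set $\mathscr Y_k\subset\mathbb R^n_+$, a convex variable cost $c_k$, and a fixed cost $\kappa_k\ge0$. Consumer $i=1,\dots,I$ has a set $\mathscr X_i\subset\mathbb R^n_+$ of acceptable bundles and a wealth $w_i\ge0$. All these sets are nonempty, convex and compact. The costs are taken to be continuous, so that optimal plans exist. At a price $p$ the agents solve

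$$
\mathscr E_k(p)=\max_{\alpha_k\in[0,1],\,y_k\in\mathscr Y_k}\alpha_k\big(\langle p,y_k\rangle-c_k(y_k)-\kappa_k\big),\qquad
\mathscr E_i(p)=\max_{\beta_i\in[0,1],\,x_i\in\mathscr X_i}\beta_i\big(w_i-\langle p,x_i\rangle\big).
$$

Unless stated otherwise, ties are broken arbitrarily, and possibly differently in different periods.

A *state* $a$ consists of the participation levels $\alpha_k,\beta_i$ and the bundles $\tilde y_k=\alpha_ky_k$, $\tilde x_i=\beta_ix_i$. The states form a convex compact set $\mathscr A$. Supply, demand, excess supply and welfare are

$$
Y(a)=\sum_k\tilde y_k,\quad X(a)=\sum_i\tilde x_i,\quad G=Y-X,\quad
\Phi(a)=\sum_i\beta_iw_i-\sum_k\alpha_k\big(c_k(\tilde y_k/\alpha_k)+\kappa_k\big),
$$

where terms with $\alpha_k=0$ vanish. The function $\Phi$ is concave and continuous. The *total excessive revenue* is

$$
\mathscr E(p)=\sum_k\mathscr E_k(p)+\sum_i\mathscr E_i(p)=\max_{a\in\mathscr A}\big\{\Phi(a)+\langle p,G(a)\rangle\big\},\qquad p\in\mathbb R^n. \tag{1}
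$$

The maximizers in (1) are the responses of the market to $p$, and their excess supplies are subgradients of $\mathscr E$ at $p$.

The market is *productive* if some group of producers can strictly oversupply some group of consumers in every good. We assume this throughout. By [13, Theorems 2, 3 and 7] and their proofs, $\mathscr E$ then has bounded level sets on $\mathbb R^n_+$, and

$$
\mathscr E^*\stackrel{\rm def}{=}\min_{p\ge0}\mathscr E(p)=\max\{\Phi(a): a\in\mathscr A,\ G(a)\ge0\}. \tag{2}
$$

The market equilibria are the pairs $(p,a)$ of solutions of these two problems. We fix numbers $L,R\ge1$ with

$$
\sum_k\max_{y\in\mathscr Y_k}\|y\|+\sum_i\max_{x\in\mathscr X_i}\|x\|\le L,\qquad
\|p\|\le R\ \text{ whenever } p\ge0,\ \mathscr E(p)\le\mathscr E^*+1 .
$$

In particular, $\mathscr E$ is $L$-Lipschitz. Our methods do not use $L$ or $R$.

### 2.2 Residuals of a Price Adjustment

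Let $p[t]$ and $a[t]$ be the market price and the state in period $t=0,1,\dots$, and let $\bar a[t]=\frac1{t+1}\sum_{r=0}^ta[r]$. The price residual and the flow residual are

$$
\rho_P[t]=\mathscr E(p[t])-\mathscr E^*,\qquad
\rho_F[t]=\big\|(-G(\bar a[t]))_+\big\|+\big|\Phi(\bar a[t])-\mathscr E^*\big| .
$$

These are the quantities controlled in [13, Lemma 3]. If both tend to zero, then by compactness and (2) the pairs $(p[t],\bar a[t])$ converge to the set of market equilibria.

To estimate $\rho_F$, we attach to a price $b$ and an excess supply $g$ the *loss vector*

$$
v(b,g)\stackrel{\rm def}{=}\big(-g,\ \langle g,b\rangle\big)\in\mathbb R^{n+1}.
$$

**Lemma 1 (Losses and Flows).** *Suppose that $b[r]\ge0$ and $\tau_r\ge0$ satisfy*

$$
\Phi(a[r])+\langle b[r],G(a[r])\rangle\ge\mathscr E(b[r])-\tau_r,\qquad r=0,\dots,t.
$$

*Put $V=\big\|\big(\sum_{r=0}^tv(b[r],G(a[r]))\big)_+\big\|$. Then $(t+1)\rho_F[t]\le 2RV+\sum_{r=0}^t\tau_r$.*

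*Proof.* The first $n$ coordinates of the loss give $\|(-G(\bar a[t]))_+\|\le V/(t+1)$. The last coordinate and the concavity of $\Phi$ give $\Phi(\bar a[t])\ge\mathscr E^*-(V+\sum_r\tau_r)/(t+1)$. Finally, (1) at an equilibrium price $p^*$ gives $\Phi(\bar a[t])\le\mathscr E^*-\langle p^*,G(\bar a[t])\rangle\le\mathscr E^*+RV/(t+1)$. □

### 2.3 Limits of Price Adjustment

In the schemes of [13], each participation level in each period is $0$ or $1$. This already limits the possible rates, under every design.

**Proposition 1 (Lower Bounds).** *Let the participation levels in each period be $0$ or $1$.*

(i) *There is a productive market with one good at which every price adjustment has $\rho_F[t]\ge 1/(t+1)$ for all even $t$.*

(ii) *For each $t$ there are a productive market with $n=2(t+1)$, $L=4$, $R=2$, and a rule for breaking ties, such that every price adjustment has $\rho_F[t]\ge1/(2\sqrt{t+1})$.*

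*Proof.* (i) Take one producer with $\mathscr Y_1=\{2\}$, $c_1=0$, $\kappa_1=2$, and one consumer with $\mathscr X_1=\{1\}$, $w_1=2$. Then $\mathscr E(p)=(2p-2)_++(2-p)_+$ and $\mathscr E^*=1$. Let the producer participate $A$ times and the consumer $B$ times up to period $t$. If $B>2A$, the average shortage is at least $1/(t+1)$. Otherwise $(t+1)\Phi(\bar a[t])=2(B-A)\le B\le t+1$. The left-hand side is even, so it is at most $t$.

(ii) The first producer has $\mathscr Y_1=\{y\ge0:\langle\mathbf 1,y\rangle\le2\}$, has no costs, and always chooses a vertex. The second has $\mathscr Y_2=\{y\ge0:\|y\|\le1\}$, $c_2=0$, $\kappa_2=1$. The only consumer has $\mathscr X_1=\{\mathbf 1/n\}$, $w_1=1$. We have $\mathscr E(0)=1$ and $\mathscr E(p)\ge1+(\|p\|-1)_+$ for $p\ge0$. Thus $\mathscr E^*=1$, and $R=2$ is admissible.

Let $\bar\alpha$ and $\bar\beta$ be the average participation levels of the second producer and of the consumer. The welfare gap is $1-\bar\beta+\bar\alpha$. At least $t+1$ goods have never been made by the first producer, so the shortage is at least $\bar\beta/(2\sqrt{t+1})-\bar\alpha$. Adding the two terms proves the claim. □

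## 3 Balanced Method

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, and consider

$$
f^*=\min_{x\in\mathbb R^n_+}f(x),\qquad \varphi\stackrel{\rm def}{=}f-f^* .
$$

We assume that $\|x\|\le R$ whenever $x\ge0$ and $\varphi(x)\le1$, where $L,R\ge1$. In this section and in the Appendix, the constants in $O(\cdot)$ are absolute.

The method runs in *phases* with $\ell=1,2,4,8,\dots$ The parameters of a phase are

$$
\varepsilon=2^{-\ell},\quad \delta=\varepsilon^8,\quad \tau=\varepsilon^{43(n+1)},\quad M=128n^2,\quad N=256n^2\ell,\quad Q=[0,1/\varepsilon]^n .
$$

Thus $\varepsilon$ is squared from one phase to the next. The exponents are not optimized.

In each period the method posts a point $x[t]\ge0$, which causes a *response* $g[t]$. There are two kinds of periods.

- In a *probe*, the response is any subgradient at $x[t]$. The method receives a *report*, which differs from the response by at most $\varepsilon^{20}$ in each coordinate. The posted point and the report form the *record* of the probe.
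- In a *replay*, the response is any $\tau$-subgradient at $x[t]$. The method receives nothing.

These inaccuracies will be needed only for trade and auction.

For an ellipsoid $W$ with center $c$, put $\|g\|_W=\max_{u\in W}\langle g,u-c\rangle$. We call $c+\frac1{4n}(W-c)$ the *core* of $W$. To *cut $W$ by $g\neq0$* means to replace it with the smallest ellipsoid containing

$$
\Big\{u\in W:\ \langle g,u-c\rangle\le\tfrac1{2n}\|g\|_W\Big\}.
$$

A cut by $g=0$ is understood as a cut by $e_1$. By the standard formulas for shallow cuts [1], [5, Chap. 3], a cut multiplies the volume by $3/4$ if $n=1$, and otherwise by

$$
\Big(1-\frac1{2(n+1)}\Big)\Big(1+\frac{3}{4(n^2-1)}\Big)^{(n-1)/2}.
$$

In both cases this factor is at most $\exp(-1/(16n))$.

Each phase starts from an *anchor* $q\ge0$. The first anchor is $0$. The phase maintains three objects:

- a *global ellipsoid* $U$, which searches $Q$ for a better anchor;
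- a *local ellipsoid* $W$ with center $c$, which searches the small box $B=\{u\ge0:\|u-q\|_\infty\le\varepsilon^3\}$ for a good starting point of experiments;
- a *list* of records $(b_i,g_i)$ available for replays, each with a *debt* $d_i$, initially zero.

As a safeguard for the early phases, the $N$th cut of $W$ within a phase replaces $W$ with $\{q\}$. After that, none of the rules below asks for a cut of $W$. All choices left open are made by fixed deterministic rules. We use four procedures.

**Stabilization at $m$.** Put $m_0=m$. For $j=1,\dots,n$ do the following. Probe both ends of the segment $[m_{j-1},m_{j-1}+\varepsilon^{43j}e_j]$. The *increment* of a segment is the $j$th coordinate of the report at its right end minus that at its left end. Repeat $21\ell$ times: probe the midpoint and keep the half with the smaller increment. Let $m_j$ be the midpoint of the last segment, and let $g^{(j)}$ be the $j$th coordinate of the report at its left end. After step $n$, add the record $(b,g)$ with $b=m_n$ to the list.

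**Centering.** Repeat the following. If the core of $W$ is not contained in $B$, cut $W$ by the outer normal of a violated inequality of $B$. Otherwise stabilize at $c$, obtaining $(b,g)$. If $\|g\|_W\ge20n\delta$, cut $W$ by $g$. If not, declare $(b,g)$ to be the *base* and stop.

**Repair for a vector $s$.** Stabilize at the maximizer of $\langle s,\cdot\rangle$ over the core of $W$, obtaining $(b,g)$. Cut $W$ by $g$, and perform a centering.

**Settlement of a record $(x,s)$.** Among all $\lambda\ge0$ with $\sum_i\lambda_i\le M$, choose one which minimizes the largest coordinate of $v(x,s)+\sum_i\lambda_iv(b_i,g_i)$. Add $\lambda_i$ to each debt $d_i$. As long as some $d_i\ge1$, replay $b_i$ and decrease $d_i$ by one.

An *idle cycle* is a replay of the base point, followed by a settlement of the base.

---

**Balanced Method, one phase** (BM)

**1.** Start with the empty list. Let $U$ be the ball circumscribed about $Q$, and let $W$ be the ball with center $q$ and radius $\sqrt n\,\varepsilon^3$. Perform a centering.

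**2.** Repeat the following until $U$ has been cut $N$ times. Let $z$ be the center of $U$. If $z\notin Q$, cut $U$ by the outer normal of a violated inequality of $Q$. Otherwise make a *walk*. Walk number $k=0,1,\dots$ of the phase has the step length

$$
h_k=\varepsilon\,2^{-k/(512n^2)} .
$$

It probes, in this order, the points of $[c,z]$ at distances $h_k,2h_k,\dots$ from $c$, and finally $z$. After a probe with record $(x,s)$:

(a) if $x=z$ or $\langle s,x-c\rangle>0$, call the record *terminal*, cut $U$ by $s$, and end the walk;

(b) otherwise, if $\|s\|_W>M\delta$, perform a repair for $s$, and end the walk;

(c) otherwise, settle $(x,s)$ and continue the walk.

**3.** Perform $\varepsilon^{-2}$ idle cycles.

**4.** For the terminal records $(x_j,s_j)$, find weights $\mu\ge0$, $\sum_j\mu_j=1$, which minimize $\max_{u\in Q}\sum_j\mu_j\langle s_j,x_j-u\rangle$. The next anchor is $\sum_j\mu_jx_j$.

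---

Settlements and Step 4 are linear programs. Some counts hold in every phase. Each walk ends with a cut, so there are at most $2N$ walks, and $\varepsilon^2\le h_k\le\varepsilon$. Each stabilization is followed by a cut of $W$ or ends a centering, so the list has at most $2N+1$ records. A stabilization at $m$ makes $n(21\ell+2)$ probes, all within distance $2\varepsilon^{43}$ of $m$, and it is called only for $m\in B$. The anchor is $0$ or lies in the previous cube $[0,\varepsilon^{-1/2}]^n$. By induction over the phases, $B$ and all posted points therefore lie in $Q$.

We call a phase *fine* if

$$
\varepsilon\le\bar\varepsilon\stackrel{\rm def}{=}\frac1{1000\,n^3LR},
$$

and *regular* if it is preceded by a fine phase. The next five lemmas are proved in the Appendix. The first says that the outcome of a replay is predictable, however ties are broken.

**Lemma 2 (Stable Records).** *In a fine phase, for every record $(b,g)$ of the list, all $\tau$-subgradients of $f$ at $b$ lie within distance $\varepsilon^{19}$ of $g$.*

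**Lemma 3 (Anchors).** *In a regular phase, $\varphi(q)\le\delta$.*

The following two lemmas form the alternative announced in the Introduction. They use the polytope

$$
P=\{u\in B:\ \langle g_i,u-b_i\rangle\le4\delta\ \text{ for all records of the current list}\}.
$$

**Lemma 4 (Local Cuts).** *Throughout a regular phase we have $q\in P\subset W$, and the safeguard is never used.*

**Lemma 5 (Settlements).** *In a regular phase, the weights of every settlement satisfy*

$$
v(x,s)+\sum_i\lambda_iv(b_i,g_i)\le\varepsilon^4\mathbf 1. \tag{3}
$$

**Lemma 6 (One Phase).** *In a regular phase the following holds.*

(i) *A walk with step length $h$ makes at most $3R/h$ probes, and $\varphi\le2Lh$ at each of them. At all other posted points, and at all points of the list, $\varphi\le\varepsilon^2$.*

(ii) *For every $T$, the sum of $v(x[t],g[t])$ over the first $T$ periods of the phase has a positive part of norm at most $O(n^3LR\,\ell^2)+\varepsilon^3T$.*

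*Both claims remain true if idle cycles are inserted between the probes of walks and the use of their reports.*

We can now prove the main convergence result for (BM).

**Theorem 1 (Convergence of (BM)).** *Let $f$, $L$, $R$ be as above. There are an absolute constant $C$ and a number $T_0\le(2nLR)^C$ such that, for all admissible responses and reports,*

$$
f(x[t])-f^*\le\frac{Cn^4LR}{t}\qquad\text{for all } t\ge T_0, \tag{4}
$$

$$
\Big\|\Big(\sum_{r=0}^tv(x[r],g[r])\Big)_+\Big\|\le T_0+Cn^3LR\,\ln^2(t+2)\qquad\text{for all } t\ge0. \tag{5}
$$

*Proof.* In any phase, a walk makes at most $\sqrt n\,\varepsilon^{-3}+1$ probes, and each settlement adds at most $M$ to the debts. Hence the length of the phase is bounded by a polynomial in $n$ and $1/\varepsilon$. Each loss has norm at most $L(1+\sqrt n/\varepsilon)$. A phase which is not regular has $1/\varepsilon\le\bar\varepsilon^{-2}$. So the total length and the total loss of these phases are at most $T_0/2$, for a suitable $T_0\le(2nLR)^{O(1)}$.

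Consider a regular phase. By Lemma 6(i), up to the end of walk $k$ it has used at most

$$
(2N+1)\,n(21\ell+2)+(1+M)\sum_{j\le k}\frac{3R}{h_j}=O\Big(\frac{n^4R}{h_k}\Big)
$$

periods. Here we used $\sum_{j\le k}1/h_j=O(n^2/h_k)$ and $\ell^2=O(1/\varepsilon)$. The whole phase takes $O(n^4R/\varepsilon^2)$ periods. Consequently, all earlier regular phases together take $O(n^4R/\varepsilon)$ periods.

Let $t$ be a period of this phase. Put $h=h_k$ if it is a probe of walk $k$, and $h=\varepsilon^2$ otherwise. Then $t\le T_0/2+O(n^4R/h)$, while $\varphi(x[t])\le2Lh$ by Lemma 6(i). This proves (4).

In Lemma 6(ii) we now have $\varepsilon^3T=O(n^4R\varepsilon)=O(n)$. Thus every initial part of a regular phase contributes $O(n^3LR\,\ell^2)$ to (5). Since $\ell$ doubles from phase to phase, the sum over the regular phases has the order of its last term. The preceding phase lasted at least $1/\varepsilon$ periods because of its Step 3, so $\ell\le\log_2(t+1)$. This proves (5). □

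## 4 Decentralization of Prices

We apply (BM) to $f=\mathscr E$ under the three designs of [13].

### 4.1 Regulation

The regulator posts $p[t]=x[t]$ and observes the aggregate excess supply $G(a[t])\in\partial\mathscr E(p[t])$. In a probe, this vector serves as the report.

**Theorem 2 (Convergence of Balanced Regulation).** *At a productive market, let the regulator apply (BM). With $C$ and $T_0$ from Theorem 1,*

$$
\rho_P[t]\le\frac{Cn^4LR}{t}\quad(t\ge T_0),\qquad
\rho_F[t]\le\frac{2RT_0+2Cn^3LR^2\ln^2(t+2)}{t+1}\quad(t\ge0).
$$

*In particular, $(p[t],\bar a[t])$ converges to the set of market equilibria.*

*Proof.* Combine Theorem 1 with Lemma 1 for $b[r]=p[r]$ and $\tau_r=0$. □

*Remark 1 (Fixed Responses).* Suppose that equal prices always cause equal responses. Then the regulator may replace each stabilization at $m$ by one probe at $m$, whose record is reproduced exactly by the replays. In the proof of Lemma 6(ii), only $O(N)$ periods then remain unsettled. Hence the term $n^3\ln^2(t+2)$ in Theorem 2 improves to $n^2\ln(t+2)$.

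### 4.2 Trade

Under the trade design, producer $k$ posts an individual price $p_k[t]$ and produces optimally for it. The consumers respond to the market price $p[t]=\min_kp_k[t]$. They split their orders for each good arbitrarily among its cheapest producers. As in [13], a producer observes only its own output and the orders it receives. We assume that the producers know $K$ and their own indices, and that they follow a common protocol.

The producers will share their observations by slightly undercutting each other. This requires some demand, and so we make the following assumption.

**Definition 1 (Active Market).** A market is *active* if $X(a)\ne0$ at every market equilibrium $(p,a)$.

The largest welfare of a state without consumption is

$$
\Phi_0=\sum_k\mathscr E_k(0)+\sum_{i:\,0\in\mathscr X_i}w_i .
$$

All such states are feasible in (2). Hence the market is active if and only if its *gains from trade* $\Delta=\mathscr E^*-\Phi_0$ are positive. If the costs are nonnegative and no $\mathscr X_i$ contains zero, this just means $\mathscr E^*>0$. In particular, the markets of Proposition 1 are active.

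At an active market put

$$
\Lambda=\max_{i:\,0\notin\mathscr X_i}\ \frac{w_i}{\min_{x\in\mathscr X_i}\langle\mathbf 1,x\rangle}.
$$

This number is well defined and positive, since $0<\Delta\le\mathscr E(0)-\Phi_0=\sum_{i:\,0\notin\mathscr X_i}w_i$. If $0\notin\mathscr X_i$, then $\beta_iw_i\le\Lambda\langle\mathbf 1,\tilde x_i\rangle$. Therefore

$$
\Phi(a)\le\Phi_0+\Lambda\langle\mathbf 1,X(a)\rangle,\qquad a\in\mathscr A. \tag{6}
$$

Let $b\ge0$ and $\sigma>0$. In a *signal period at $(b,\sigma)$*, each producer posts $b+\theta\sigma\mathbf 1$ with an individual $\theta\in\{0,1,2,3\}$. We use two patterns.

- *Test.* Producer 1 takes $\theta=2$, and all others take $\theta=3$. The pair $(b,\sigma)$ is declared *open* if producer 1 receives a nonzero order.
- *Sending a bit.* The receiver takes $\theta=1$. The sender takes $\theta=0$ for the bit 0, and $\theta=2$ for the bit 1. All others take $\theta=2$. The receiver reads 1 if and only if it receives a nonzero order.

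**Lemma 7 (Signals).** *The bit 0 is always read correctly. At an open pair, so is the bit 1. The state $a$ of any signal period at $(b,\sigma)$ satisfies*

$$
\Phi(a)+\langle b,G(a)\rangle\ge\mathscr E(b)-6\sqrt n\,L\sigma. \tag{7}
$$

*Proof.* For the bit 0, the receiver is undercut in every good. For the bit 1, it gets the whole demand $X'$ at the price $b+\sigma\mathbf 1$. Let $X''\neq0$ be the demand seen in the test, at the price $b+2\sigma\mathbf 1$. The vectors $-X'$ and $-X''$ are subgradients of $\sum_i\mathscr E_i$ at these prices. Monotonicity gives $\langle\mathbf 1,X'\rangle\ge\langle\mathbf 1,X''\rangle>0$.

Every agent responds optimally to a price within distance $3\sqrt n\,\sigma$ of $b$. At the price $b$, its plan therefore falls short of the optimum by at most $6\sqrt n\,\sigma$ times the largest norm of its bundles. Summation gives (7). □

In each phase we take $\sigma=\varepsilon\tau$. In a fine phase, (1) and (7) show that $G(a)$ is a $\tau$-subgradient of $\mathscr E$ at $b$. Hence *a signal period at a point of the list can serve as a replay*.

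Every record of the list will be tested, and we call it open if $(b_i,\sigma)$ is open. Let $\bar\lambda$ be the settlement weights of the base, with one added to the weight of the base itself. These weights do not change between the end of a centering and the next repair. The *open share* is

$$
\omega=\sum_{i\text{ open}}\bar\lambda_i\Big/\sum_i\bar\lambda_i .
$$

---

**Balanced Pricing via Trade** (BTRA)

**0.** For $\sigma=1,\frac12,\frac14,\dots$, test $(0,\sigma)$. Producer 1 sends the result to each other producer at this same pair, with 1 meaning "open". The first open pair becomes the *channel*. From then on, all producers run identical copies of (BM), with the following rules.

**1.** In a probe at $x$, everybody posts $x$. Each producer rounds its own excess supply to multiples of $\varepsilon^{20}/K$ and sends it to all others. The report is the sum of the rounded vectors.

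**2.** When a record $(b,g)$ enters the list, $(b,\varepsilon\tau)$ is tested, and producer 1 sends the result to all others. If the pair is open, it then becomes the channel.

**3.** If $\omega\ge\varepsilon$, the messages which follow a probe of a walk are sent during inserted idle cycles. Each replay of an open record carries one bit, and whole cycles are inserted until all bits are sent. All other messages are sent in consecutive signal periods at the channel.

**4.** In a replay at $b$ which carries no bit, everybody posts $b$.

---

Messages are sent in a fixed order, in a self-delimiting binary code of logarithmic length. Step 0 ends at the latest when $2\sigma<\Lambda$, because then the consumer defining $\Lambda$ buys in the test. By Lemma 7, all bits are read correctly, including those of Step 0. Hence the copies of (BM) stay identical. In a probe, the individual excess supplies add up to a subgradient of $\mathscr E$, so the report has the accuracy required in Sect. 3.

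The walks make so many probes that their messages must be offset as well. This is the purpose of Rule 3. The next lemma shows that this rule eventually always applies, and with little delay.

**Lemma 8 (Open Share).** *At an active market, consider a regular phase with $3\varepsilon^4\le\Delta/2$ and $2n\varepsilon^4\le\Delta/(4\Lambda)$. After every centering,*

$$
\omega\ge\nu\stackrel{\rm def}{=}\frac{\Delta}{4\sqrt n\,L\Lambda}.
$$

*Proof.* Let $\mu=\bar\lambda/\sum_i\bar\lambda_i$, and let $a_i$ be the state in the test of the $i$th record. By Lemma 2, $\|G(a_i)-g_i\|\le\varepsilon^{19}$. By Lemma 6(i), $\|b_i\|\le R$. Since $\sum_i\bar\lambda_i\ge1$, inequality (3) for the base gives

$$
\sum_i\mu_i\,v(b_i,G(a_i))\le2\varepsilon^4\mathbf 1. \tag{8}
$$

The last coordinate of (8), together with (7), yields $\sum_i\mu_i\Phi(a_i)\ge\mathscr E^*-3\varepsilon^4\ge\Phi_0+\Delta/2$. Using (6), and then the first $n$ coordinates of (8), we obtain

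$$
\sum_i\mu_i\langle\mathbf 1,X(a_i)\rangle\ge\frac\Delta{2\Lambda},\qquad
\sum_i\mu_i\langle\mathbf 1,Y(a_i)\rangle\ge\frac\Delta{4\Lambda}. \tag{9}
$$

We have $X(a_i)=0$ unless the record is open, and always $\langle\mathbf 1,X(a_i)\rangle\le\sqrt n\,L$. The first inequality in (9) proves the claim. □

**Theorem 3 (Convergence of Balanced Pricing via Trade).** *At a productive and active market, let the producers apply (BTRA). Then the lowest prices $p[t]=\min_kp_k[t]$ and the plain historical averages satisfy*

$$
\rho_P[t]\le C'\,\frac{\ln(t+2)}{t+1},\qquad \rho_F[t]\le C'\,\frac{\ln^3(t+2)}{t+1},\qquad t\ge0, \tag{10}
$$

*where $C'$ depends only on the market. All signal periods are counted in $t$ and in the averages. If the producers also observe $p[t]$, then (10) can be achieved at every productive market.*

*Proof.* In this proof the constants in $O(\cdot)$ depend on the market. The messages which follow one probe contain $O(\ell)$ bits. Between settlements, all debts lie in $[0,1)$. Hence $j$ consecutive idle cycles contain at least $j\omega-(2N+1)$ replays of open records, and they last at most $j(1+M)+2N+1$ periods. So Rule 3 delays a report by $O(\ell/\omega)$ periods if $\omega\ge\varepsilon$, and by $O(\ell)$ periods otherwise. In particular, the length of each phase is bounded in terms of $\varepsilon$ and the market.

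Call a phase *late* if both it and its predecessor satisfy the assumptions of Lemma 8 and have $\varepsilon\le\nu$. Step 0 and the phases which are not late take $O(1)$ periods at bounded prices. They affect only $C'$.

Consider a late phase. By Lemma 8, all reports of walks are sent during idle cycles, with delay $O(\ell)$. Thus the phase is a phase of (BM) with inserted idle cycles, as allowed in Lemma 6, together with some *extra periods*. These are the tests and the signal periods at the channel. There are $O(\ell)$ tests and $O(\ell^2)$ probes in stabilizations, so there are $O(\ell^3)$ extra periods. Counting as in Theorem 1, we find that

- the first centering ends at time $O(\ell/\varepsilon)$,
- a walk with step length $h$ ends at time $O(\ell/h)$,
- the phase ends at time $O(\ell/\varepsilon^2)$.

Also $\ell\le\log_2(t+1)$ throughout the phase.

*Prices.* By Lemma 8, the channel at the start of the phase comes from the list of the preceding phase, and after the first centering it comes from the current list. In a signal period at $(b,\sigma)$ we have $\mathscr E(p[t])\le\mathscr E(b)+3\sqrt n\,L\sigma$. Lemma 6(i), applied to the two phases, therefore gives $\rho_P[t]\le2\varepsilon$ when the old channel is used. It gives $\rho_P[t]\le2Lh$ in the probes of a walk with step length $h$, and $\rho_P[t]\le2\varepsilon^2$ in all other periods. In each case $\rho_P[t]=O(\ell/(t+1))$.

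*Flows.* We apply Lemma 1, where $b[r]$ is the common price or, in a signal period at $(b,\sigma)$, the point $b$. An extra period has a loss of norm at most $2LR$, and $\tau_r\le1$ by (7). The other periods of the phase have $\tau_r\le\tau\le\varepsilon^3$ and are covered by Lemma 6(ii). Their number $T$ satisfies $\varepsilon^3T=O(\ell\varepsilon)=O(1)$. Thus every initial part of the phase contributes $O(\ell^3)$ both to $V$ and to $\sum_r\tau_r$. Summing over the phases proves (10).

Finally, suppose that the producers observe $p[t]$. The receiver can then read each bit from the market price, which is $b$ for the bit 0 and $b+\sigma\mathbf 1$ for the bit 1. We omit the tests, declare every pair open, and start with the channel $(0,1)$. Then $\omega=1$, and the proof above works without Lemma 8. □

### 4.3 Auction

Under the auction design, consumer $i$ posts $p_i[t]$ and demands optimally for it. The producers respond to $p[t]=\max_ip_i[t]$ and split each good arbitrarily among its highest bidders. A consumer observes only its own demand and the deliveries it receives. The consumers know $I$ and their own indices.

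The protocol (BAUC) is obtained from (BTRA) by three changes:

- Consumers take the place of producers, $I$ that of $K$, and deliveries that of orders.
- In both signal patterns, $\theta$ is replaced with $3-\theta$.
- Step 0 tries the pairs $(2^j\mathbf 1,1)$ for $j=0,1,\dots$

**Theorem 4 (Convergence of Balanced Pricing via Auction).** *At a productive and active market, let the consumers apply (BAUC). Then the highest prices $p[t]=\max_ip_i[t]$ and the plain historical averages satisfy (10), with $C'$ depending only on the market. If the consumers also observe $p[t]$, then (10) can be achieved at every productive market.*

*Proof.* The design entered the proof of Theorem 3 in three places.

**On Lemma 7:** In a test, consumer 1 receives the whole supply at the price $b+\sigma\mathbf 1$. For the bit 0, the receiver is outbid in every good. For the bit 1, it receives the whole supply at $b+2\sigma\mathbf 1$. At an open pair this supply is nonzero, by the monotonicity of the subdifferential of $\sum_k\mathscr E_k$. The two bits again give different market prices. The proof of (7) is unchanged.

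**On Lemma 8:** Now $Y(a_i)=0$ unless the record is open. We use the second inequality in (9).

**On Step 0:** Let $2^j\ge R$, and suppose that the supply vanishes at the test price $p=(2^j+1)\mathbf 1$. Then $\mathscr E$ has a subgradient $g\le0$ at $p$. An equilibrium price satisfies $p^*\le p$, so $\mathscr E(p)\le\mathscr E^*+\langle g,p-p^*\rangle\le\mathscr E^*$. This contradicts $\|p\|>R$. Hence Step 0 ends at the latest when $2^j\ge R$.

The rest of the proof of Theorem 3 applies without change. □

## 5 Conclusions

At a fixed productive market, the Principle of Least Revenue can be implemented at a rate close to $1/t$. The balanced adjustment has three main features.

- *Reliability.* The bounds concern every posted price and the unweighted history of the market. No period is discarded as an experiment.
- *Speed.* The accumulated net shortage and the accumulated welfare loss grow at most polylogarithmically. By Proposition 1, the resulting flow rate is optimal up to logarithms.
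- *Decentralization.* At an active market, the price setters need to observe only their own transactions.

The gain has a cost. The schemes of [13] are simpler, need little memory, and let each agent choose its own parameters. Their bounds remain preferable when $t$ is small compared with the size of the market. Our protocols require finely tuned prices and cooperation, and we do not study incentives to deviate. We leave open whether the logarithms can be removed, and whether (10) can be achieved at inactive markets when the market price is not observed.

## Appendix

In all proofs below the phase is fine, so that $1000\,n^3LR\,\varepsilon\le1$.

*Proof of Lemma 2.* Fix $j$. The first segment has an increment of at most $2L+2\le4L$. The increments of the two halves add up to that of the whole segment. So the last segment has an increment of at most $4L\varepsilon^{21}\le\varepsilon^{20}$. Its ends are $m_j\pm\eta e_j$, where $\eta=\frac12\varepsilon^{43j+21}$.

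Let $g'$ be a $\tau$-subgradient at $b$. Since $\|b-m_j\|\le2\varepsilon^{43(j+1)}$, it is a $\tau'$-subgradient at $m_j$ with

$$
\tau'=\tau+2L\|b-m_j\|\le5L\varepsilon^{43(j+1)}\le\varepsilon^{20}\eta .
$$

Therefore

$$
\frac{f(m_j)-f(m_j-\eta e_j)}{\eta}-\varepsilon^{20}\ \le\ g'^{(j)}\ \le\ \frac{f(m_j+\eta e_j)-f(m_j)}{\eta}+\varepsilon^{20}.
$$

By convexity, the left quotient is at least the $j$th coordinate of the response at the left end. The right quotient is at most the $j$th coordinate of the response at the right end. Taking into account the error of the reports and the bound on the increment, we get $|g'^{(j)}-g^{(j)}|\le3\varepsilon^{20}$. Hence $\|g'-g\|\le3\sqrt n\,\varepsilon^{20}\le\varepsilon^{19}$. □

Thus in every record $(x,s)$, whether of a probe or of the list, the vector $s$ is within $\varepsilon^{19}$ of a subgradient at $x$. Since $x\in Q$ and $Q$ has diameter $\sqrt n/\varepsilon$, it follows that

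$$
\|s\|\le2L,\qquad \langle s,u-x\rangle\le\varphi(u)-\varphi(x)+\varepsilon^{17}\le\varphi(u)+\varepsilon^{17}\quad\text{for all }u\in Q. \tag{11}
$$

Moreover, if $(b,g)$ comes from a stabilization at $m$, then

$$
|\langle g,b-m\rangle|\le4L\varepsilon^{43}\le\delta. \tag{12}
$$

*Proof of Lemma 3.* We show that a fine phase produces an anchor with $\varphi\le\varepsilon^{16}$, which is the value of $\delta$ in the next phase. We first claim that

$$
\min_j\langle s_j,x_j-u\rangle\le\varepsilon^{17}\quad\text{for all }u\in Q, \tag{13}
$$

where $j$ runs over the terminal records. This is clear if some $s_j=0$, so assume the opposite.

After $N$ cuts, the volume of $U$ is at most $\exp(-16n\ell)(\sqrt n/\varepsilon)^n<\varepsilon^{18n}$. Take a cube of side $\varepsilon^{18}$ which contains $u$ and lies in $Q$. One of its points $u'$ is outside the final ellipsoid. Consider the first cut which removes $u'$, and let $z$ be the center before it. Cuts by normals of $Q$ remove no point of $Q$. So this cut comes from a terminal record $(x,s)$, and $\langle s,u'-z\rangle>0$.

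We also have $\langle s,z-x\rangle\ge0$. Indeed, either $x=z$, or $\langle s,x-c\rangle>0$ and $z-x$ is a positive multiple of $x-c$. Hence

$$
\langle s,x-u\rangle\le\langle s,z-u\rangle\le\langle s,u'-u\rangle\le2L\sqrt n\,\varepsilon^{18}\le\varepsilon^{17},
$$

which proves (13).

By the minimax theorem, the weights of Step 4 satisfy $\sum_j\mu_j\langle s_j,x_j-u\rangle\le\varepsilon^{17}$ for all $u\in Q$. Let $u$ be a minimizer of $f$ on $\mathbb R^n_+$. It lies in $Q$, since $R\le1/\varepsilon$. By convexity and (11),

$$
\varphi\Big(\sum_j\mu_jx_j\Big)\le\sum_j\mu_j\langle s_j,x_j-u\rangle+\varepsilon^{17}\le2\varepsilon^{17}\le\varepsilon^{16}. \qquad\square
$$

*Proof of Lemma 4.* By Lemma 3, we have $\varphi\le\delta+L\sqrt n\,\varepsilon^9\le2\delta$ on the cube $q+[0,\varepsilon^9]^n\subset B$. By (11), this cube always lies in $P$. In particular, $q\in P$.

Initially $P=B\subset W$, and new records can only shrink $P$. Suppose that $P\subset W$ holds after $k<N$ cuts of $W$. Comparing volumes gives

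$$
\varepsilon^{9n}\le\exp\big(-k/(16n)\big)\,(2\sqrt n\,\varepsilon^3)^n .
$$

Thus $k\le112n^2\ell<N-1$, and the next cut does not trigger the safeguard. We show that it preserves $P\subset W$.

Suppose that it is a cut by the normal $g$ of an inequality of $B$ violated by a point $m$ of the core. Then every $u\in B$ satisfies $\langle g,u-c\rangle\le\langle g,m-c\rangle\le\|g\|_W/(4n)$, as required.

Otherwise the cut comes from a record $(b,g)$, obtained by stabilization at a point $m$ of the core. By (12), every point $u$ of the updated polytope $P$ satisfies

$$
\langle g,u-c\rangle=\langle g,u-b\rangle+\langle g,b-m\rangle+\langle g,m-c\rangle\le5\delta+\frac{\|g\|_W}{4n}.
$$

So it suffices to show that $\|g\|_W\ge20n\delta$. In a centering, this is the condition for making the cut.

In a repair, the record $(x,s)$ of the walk satisfies $\langle s,x-c\rangle\le0$ and $\|s\|_W>M\delta$. By the choice of $m$,

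$$
\langle s,m-x\rangle\ge\langle s,m-c\rangle=\frac{\|s\|_W}{4n}>32n\delta .
$$

Now (11) gives $\varphi(m)\ge32n\delta-\varepsilon^{17}$. We apply (11) to $(b,g)$ with $u=q$, and use $\|b-m\|\le2\varepsilon^{43}$:

$$
\langle g,b-q\rangle\ge\varphi(b)-\varphi(q)-\varepsilon^{17}\ge32n\delta-2\delta .
$$

On the other hand, (12) and $q\in W$ give

$$
\langle g,b-q\rangle=\langle g,b-m\rangle+\langle g,m-c\rangle+\langle g,c-q\rangle\le\delta+\tfrac54\|g\|_W .
$$

Hence $\|g\|_W\ge\frac45(32n-3)\delta\ge20n\delta$. □

*Proof of Lemma 5.* Every record $(x,s)$ which is settled satisfies

$$
\langle s,x-c\rangle\le\delta,\qquad\|s\|_W\le M\delta. \tag{14}
$$

For a probe of a walk this is case (c) of Step 2. For the base it follows from (12) and the stopping rule of the centering.

Consider the convex function $\psi(u)=\max\{0,\max_i\langle g_i,u-b_i\rangle\}$. By (11) and Lemma 3, $\psi(q)\le2\delta$. Given any $u\ge0$, put

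$$
\gamma=1+\frac{\psi(u)}{2\delta}+\frac{\|u-q\|_\infty}{\varepsilon^3},\qquad u'=q+\frac{u-q}{\gamma}.
$$

Then $u'\in B$ and $\psi(u')\le\psi(q)+\psi(u)/\gamma\le4\delta$. Hence $u'\in P$, and by Lemma 4 both $u'$ and $q$ lie in $W$. Using (14) and $\|q\|\le R$, we obtain

$$
\begin{aligned}
\langle s,x-u\rangle&=\langle s,x-c\rangle+\langle s,c-q\rangle+\gamma\langle s,q-u'\rangle\ \le\ \delta+M\delta+2M\delta\gamma\\
&=M\psi(u)+(1+3M)\delta+2M\varepsilon^5\|u-q\|_\infty\\
&\le M\psi(u)+6MR\,\varepsilon^5(1+\|u\|_1)\ \le\ M\psi(u)+\varepsilon^4(1+\|u\|_1).
\end{aligned} \tag{15}
$$

The largest coordinate of a vector in $\mathbb R^{n+1}$ is the maximum of its scalar products with the vectors $(y,\theta)\ge0$ such that $\|y\|_1+\theta=1$. By the minimax theorem, the optimal value of the settlement problem is therefore the maximum, over these $(y,\theta)$, of

$$
\langle s,\theta x-y\rangle-M\max\Big\{0,\ \max_i\langle g_i,y-\theta b_i\rangle\Big\}.
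$$

For $\theta>0$, inequality (15) with $u=y/\theta$ bounds this expression by $\varepsilon^4(\theta+\|y\|_1)=\varepsilon^4$. For $\theta=0$ the same bound follows by continuity. This proves (3). □

*Proof of Lemma 6.* (i) The starting points of walks, the points of the list and the probes of stabilizations are within distance $2\varepsilon^{43}$ of $B$. By Lemma 3, they satisfy

$$
\varphi\le\delta+L(\sqrt n\,\varepsilon^3+2\varepsilon^{43})\le\varepsilon^2/2 .
$$

A record $(x,s)$ of a walk which is not terminal has $\langle s,c-x\rangle\ge0$. Then (11) gives $\varphi(x)\le\varphi(c)+\varepsilon^{17}\le\varepsilon^2$. A terminal point is within distance $h$ of such a point or of $c$. So it satisfies $\varphi\le\varepsilon^2+Lh\le2Lh\le1$. In particular, all these points have norm at most $R$, and a walk makes at most $2R/h+1\le3R/h$ probes.

(ii) By (i) and (11), the loss of every period and of every record has norm at most $4LR$. We set aside the probes of stabilizations, the last probe of each walk, and the at most two periods whose records still await their settlement. These are $O(Nn\ell)=O(n^3\ell^2)$ periods, and they contribute $O(n^3LR\,\ell^2)$.

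Each remaining period is a settled probe, a settled replay of the base, or a replay which pays a debt. Replace its loss with the loss of the corresponding record. By Lemma 2 and the accuracy of the reports, this changes the loss by at most $(1+R)\varepsilon^{19}\le\varepsilon^{18}$ in norm. The number of replays which paid the $i$th debt equals the sum of all weights assigned to the $i$th record, minus the current debt $d_i$. So the sum of the replaced losses is

$$
\sum_{\text{settlements}}\Big(v(x,s)+\sum_i\lambda_iv(b_i,g_i)\Big)-\sum_id_i\,v(b_i,g_i).
$$

By Lemma 5, the first sum is at most $T\varepsilon^4\mathbf 1$. At any moment $\sum_id_i\le2N+1+M$, so the second sum has norm $O(n^2LR\,\ell)$. Since $\sqrt{n+1}\,\varepsilon^4+\varepsilon^{18}\le\varepsilon^3$, claim (ii) follows.

Inserted idle cycles change neither the list nor the ellipsoids, and the argument did not use the number or position of the idle cycles. This proves the last assertion. □
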